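\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Res}{Res}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title{Extremal binomials in Hoeffding's problem:\\
the lattice defect of the threshold}
\author{Claude}
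\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of $N$ independent random variables with values in $[0,1]$.
Hoeffding's inequality bounds the upper tail of $S$ by the binomial exponent, and
Bentkus's by $e$ times an interpolated binomial tail. We find the least upper
bound itself in two settings. Suppose first that $\E S=Np$ is prescribed, with
$\varepsilon\le p\le1-\varepsilon$, and that $C_0\le t-Np\le c_0N$, where $C_0$
and $c_0$ depend only on $\varepsilon$. For every such real $t$, integer or not,
the supremum of $\Pr\{S\ge t\}$ is exactly the largest of three explicit binomial
tails. They correspond to three ways of absorbing the lattice defect $\{t\}$.
Suppose next that the mean is free. For every $N$ and every real $0<d<N$, the
supremum of $\Pr\{S-\E S\ge d\}$ is $\max_{d<k\le N}\Pr\{\Bin(N,(k-d)/N)\ge k\}$.

The first result rests on a rigidity argument: Beurling's majorant forces a nearly
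extremal sum close to a lattice, and any remaining misalignment costs more than it
gains. The second rests on a reduction of product laws with unequal means to laws
on a single path, by means of the Alexandrov--Fenchel inequality.
\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

Let $X_1,\dots,X_N$ be independent random variables with values in $[0,1]$, not
necessarily identically distributed, and let $S$ be their sum. There are three
questions to ask about its upper tail, according to how much is known.

\begin{itemize}
\item \textbf{The law is binomial.} For $S\sim\Bin(N,p)$ and a threshold $t=Nr$
with $r>p$, the tail has a complete asymptotic expansion. Its coefficients
oscillate with the lattice defect $\theta=\{t\}$.
\item \textbf{Only the mean is prescribed.} The best possible bound is then
\[
H(N,p,t):=\sup\bigl\{\Pr\{S\ge t\}:\ \E S=Np\bigr\}.
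\]
When $\theta\ne0$ the binomial has no atom at the threshold, and the summands can
be altered so as to put one there.
\item \textbf{The mean is free.} The best possible bound is
\[
H^*(N,d):=\sup\Pr\{S-\E S\ge d\},
\]
the quantity that is usually estimated by $e^{-2d^2/N}$.
\end{itemize}

\paragraph{What is known}
For the first question the leading term is due to Bahadur and Rao~\cite{br}.
Elezovi\'c~\cite{elezovic} has recently written down all the coefficients for the
binomial stop-loss transform at a prescribed centre, with the defect kept
explicit. The present paper began with the question of what becomes of this
dependence on $\theta$ when the binomial is replaced by the worst law with the
same mean.

That transform is also the source of the best general estimates for the other two
questions. Hoeffding~\cite{h63} obtained the correct exponents by comparing $S$
with $B\sim\Bin(N,p)$ on exponential functions, and Talagrand~\cite{talagrand}
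supplied the missing polynomial factor up to a constant. Bentkus~\cite{bentkus}
used $\Pr\{S\ge t\}\le\E(B-x)^+/(t-x)$, $x<t$, to bound $H$ by $e$ times the
log-linear interpolation of the binomial tail. His estimate holds for martingales
as well. The exact problem for identically distributed summands was studied for
$N=2$ by Hoeffding and Shrikhande~\cite{hs} and by Meester~\cite{meester}, and
Cs\'oka~\cite{csoka} made conjectures for general $N$.

Independence has lately been exploited in full for \emph{nonnegative} summands
with no upper bound. Vlassis and Thomas~\cite{vt} proved the validity of Gaffke's
test~\cite{gaffke}, which assumes a common bound on the means. Feige's conjecture
was deduced from their theorem~\cite{fu,nw}, and Ling~\cite{ling} proved Samuels'
conjecture. In those two extremal problems one large summand suffices to reach
the threshold, and no lattice appears.

\paragraph{What is proved here}
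We determine $H$ exactly in a range extending from a constant to a linear
deviation, and $H^*$ everywhere.

\begin{itemize}
\item \textbf{Three binomials} (Theorem~\ref{thm:three}). Let
$\varepsilon\le p\le1-\varepsilon$ and $C_0\le t-Np\le c_0N$, with constants
depending on $\varepsilon$. Whatever the defect $\theta$, the supremum $H(N,p,t)$
is attained by one of three modifications of the binomial. One raises every
failure above $0$, one freezes a single summand at $\theta$, and one lowers every
success below $1$. The result is an identity, with no error term.
\item \textbf{The worst-case lattice factor} (Corollary~\ref{cor:factor}). For
fixed $p$ and $r$ with $0<r-p\le c_0$ this gives the exact Bahadur--Rao constant
of Hoeffding's problem, as a maximum of three exponentials in $\theta$.
\item \textbf{The free mean, at every deviation} (Theorem~\ref{thm:free}). For
all $N$ and all real $0<d<N$, the supremum $H^*(N,d)$ is attained by a binomial
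law with $N$ trials. The reduction behind this (Proposition~\ref{prop:path})
applies to an arbitrary function of independent two-point variables with
arbitrary means.
\end{itemize}

Neither bound on $t-Np$ in the first result can be dropped
(\S\ref{sec:limits}). We do not determine $H$ outside that range.

We write $q=1-p$, $\bar r=1-r$, and
\[
b(k;n,\pi)=\binom nk\pi^k(1-\pi)^{n-k},\qquad
T(k;n,\pi)=\Pr\{\Bin(n,\pi)\ge k\},
\]
with $T=0$ if $\pi<0$. Also
$D(r\Vert p)=r\log(r/p)+\bar r\log(\bar r/q)$. A \emph{Bernoulli sum} is a sum of
independent $\{0,1\}$-valued variables, with possibly unequal probabilities.

% =====================================================================
\section{The finite facts, and sums on one lattice}
\label{sec:finite}

Three standard facts are used without proof.

\begin{itemize}
\item[(F1)] A law on an interval is a mixture of laws on at most two points of
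that interval, all with the same mean (see, for example,
\cite[Proposition~2.3]{ling}). So for upper bounds on $H$ and $H^*$ we may assume
that each $X_i$ takes at most two values.
\item[(F2)] (Hoeffding~\cite{h56}.) Among Bernoulli sums $L$ with $n$ terms and a
given mean, any expectation $\E g(L)$ attains its maximum at a sum whose
probabilities take at most one value other than $0$ and $1$. If $k\ge\E L+1$ is
an integer, then $\Pr\{L\ge k\}\le T(k;n,\E L/n)$.
\item[(F3)] The masses $a_j$ of a Bernoulli sum satisfy Newton's inequality
$a_j^2\ge(1+1/j)a_{j-1}a_{j+1}$, and every mode is within $1$ of the mean
(Darroch~\cite{darroch}).
\end{itemize}

For $Np<t<N$ put $d:=t-Np$, $m:=\lfloor t\rfloor$, $\theta:=t-m$, and
\begin{gather}
\pi_1:=1-\frac{(N-m)q}{N-t},\qquad
\pi_2:=\frac{Np-\theta}{N-1},\qquad
\pi_3:=\frac{(m+1)p}{t},\notag\\
\Psi(t):=\max\bigl\{T(m;N,\pi_1),\ T(m;N-1,\pi_2),\ T(m+1;N,\pi_3)\bigr\}.
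\label{eq:Psi}
\end{gather}
When the $\pi_i$ lie in $[0,1]$, these three tails are the values of
$\Pr\{S\ge t\}$ for the following sums of mean $Np$:
\begin{enumerate}
\item $N$ identically distributed summands on $\{\theta/(N-m),\,1\}$;
\item the constant $\theta$ and $N-1$ identically distributed summands on
$\{0,1\}$;
\item $N$ identically distributed summands on $\{0,\,t/(m+1)\}$.
\end{enumerate}
In each of them all the non-constant summands have the same width. We first show
that no other sum with this property does better.

\begin{proposition}[One common width]\label{prop:span}
Let $Np+2\le t<N$. Let $L$ be a Bernoulli sum with $n\le N$ terms, and let
$0<w\le1$ satisfy $w\E L\le Np$ and $w(n-\E L)\le Nq$. Then
\[
\Pr\{Np+w(L-\E L)\ge t\}\le\Psi(t).
\]
If $t$ is an integer, then $\Psi(t)=T(t;N,p)$.
\end{proposition}

\begin{proof}
The event is $\{L\ge k\}$, where $k$ is the least integer with $w(k-\E L)\ge d$.
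We may assume $k\le n$. Decrease $w$ until $w(k-\E L)=d$. The hypotheses become
\begin{equation}\label{eq:room}
kw\le t,\qquad (n-k)w\le N-t .
\end{equation}
As long as $n<N$ and \eqref{eq:room} is preserved, append to $L$ a sure failure,
or append a sure success and increase $k$ by one. When this stops, (F2) gives
\[
\Pr\{L\ge k\}\le T\bigl(k;n,(k-d/w)/n\bigr),
\]
and the right-hand side increases with $w$.

If it stops at $n<N$, then $k+1>t$ and $n+1-k>N-t$. This forces $\theta>0$,
$n=N-1$ and $k=m$, and $w\le1$ gives the bound $T(m;N-1,\pi_2)$. If $n=N$, then
\eqref{eq:room} gives the bounds
\[
T(k;N,kp/t)\quad(k\ge t),\qquad
T\Bigl(k;N,1-\frac{(N-k)q}{N-t}\Bigr)\quad(k\le t).
\]
It remains to see that each of these decreases as $k$ moves away from $t$.

The function $f_i(y):=\partial_yT(i;N,y)=i\,b(i;N,y)/y$ increases up to
$y=(i-1)/(N-1)$ and decreases afterwards, and
\begin{equation}\label{eq:step}
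T(i+1;N,y)-T(i;N,y-x)=\int_{y-x}^yf_i(s)\,ds-\frac yi\,f_i(y).
\end{equation}
For the first family take $i=k\ge t$, $x=p/t$ and $y=(k+1)x$. Since
$Nx=1-d/t\le(k-1)/(k+1)$, the function $f_k$ increases on $[y-x,y]$, and
\eqref{eq:step} is at most $0$. The second family is $1-T(j+1;N,jx)$, with
$j=N-k$ and $x=q/(N-t)\ge1/(N-1)$. Take $i=j+1$ and $y=ix\le1$. Then $f_i$
decreases on $[y-x,y]$, and \eqref{eq:step} is at least $0$.

For integer $t$ both families start at $T(t;N,p)$, and the case $n<N$ does not
occur. Applying this to the three sums above gives the last assertion.
\end{proof}

% =====================================================================
\section{The prescribed mean: three binomials}
\label{sec:three}

\begin{theorem}[The exact bound at every defect]\label{thm:three}
For every $\varepsilon\in(0,\frac12]$ there are $C_0,c_0>0$ such that
\[
H(N,p,t)=\Psi(t)
\]
for all $N$, all $p\in[\varepsilon,1-\varepsilon]$, and all real $t$ with
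$C_0\le t-Np\le c_0N$.
\end{theorem}

The three sums of \S\ref{sec:finite} give $H\ge\Psi$. The opposite inequality is
proved by contradiction in \S\S\ref{ssec:defect}--\ref{ssec:exact}. If it fails
for all $C_0,c_0$, then by (F1) there is a sequence of examples with
\begin{equation}\label{eq:bad}
d\to\infty,\qquad d/N\to0,\qquad \Pr\{S\ge t\}>\Psi(t),
\end{equation}
in which $X_i=l_i+w_i\xi_i$, with $w_i\ge0$ and $\xi_i$ Bernoulli of mean
$p_i=1-q_i\in(0,1)$. For a constant summand we take $w_i=0$ and $p_i=p$.

All limits are taken along this sequence, or a subsequence. The constants $c$,
$C$ and those implied by $O$ depend only on $\varepsilon$, unless a subscript
says otherwise. Put $r:=t/N$ and
\[
\lambda:=\log\frac{rq}{p\bar r},\qquad \sigma^2:=Nr\bar r,\qquad
A_0:=e^{-ND(r\Vert p)},\qquad \beta:=\frac{A_0}{\sqrt{2\pi}\,\sigma}.
\]
Then $\lambda\asymp d/N$, so $\lambda\to0$ and $\lambda N\to\infty$. We shall use
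the factorisation
\begin{equation}\label{eq:tilt}
b(j;N,p)=A_0\,e^{-\lambda(j-t)}\,b(j;N,r).
\end{equation}
It shows that $b(k;n,\pi)\sim\beta$ whenever $k=t+O(1)$, $n=N+O(1)$ and
$\pi=p+O(1/N)$. Between consecutive integers each $\pi_i$ has $t$-derivative
$-(1+o(1))/N$, so each tail in \eqref{eq:Psi} has derivative $-(1+o(1))\beta$.
Moreover $\Psi$ is continuous at the integers. Indeed, as $\theta\uparrow1$ the
third tail tends to $T(m+1;N,p)=\Psi(m+1)$, and the limits of the other two are
no larger, by Proposition~\ref{prop:span}. Hence
\begin{equation}\label{eq:slope}
\Psi(t')=\Psi(t)-(1+o(1))\,\beta\,(t'-t)\qquad\text{uniformly for }|t'-t|\le1.
\end{equation}

% ---------------------------------------------------------------------
\subsection{The loss of variance}
\label{ssec:defect}

Let $B\sim\Bin(N,p)$ and $\mu_i:=\E X_i$. We measure the distance from $S$ to $B$
by
\[
\Delta:=Npq-\Var S=\sum_i\bigl[\E X_i(1-X_i)+(\mu_i-p)^2\bigr].
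\]

\begin{lemma}\label{lem:defect}
\emph{(i)} $\sum_i\bigl[(1-w_i)+(p_i-p)^2\bigr]\le C\Delta$.

\emph{(ii)} In a fixed complex disc about $0$ we have
$\E e^{zS}=e^{-z^2\omega(z)}\E e^{zB}$, where $\omega$ is analytic and
$\omega(z)=\Delta/2+O(\Delta|z|)$.

\emph{(iii)} Under \eqref{eq:bad}, $\Delta=o(N)$ and $\lambda\Delta=o(\sqrt N)$.
\end{lemma}

\begin{proof}
(i) We compare term by term. The case $|\mu_i-p|\ge\varepsilon/2$ is trivial.
Otherwise
\[
\E X_i(1-X_i)=\mu_i(1-\mu_i)-(\mu_i-l_i)(l_i+w_i-\mu_i)
\ge\tfrac\varepsilon4(1-w_i),
\]
and it remains to note that $|p_i-\mu_i|\le1-w_i$.

(ii) Since $0\le x-x^j\le(j-1)x(1-x)$ on $[0,1]$,
\[
\E e^{zX_i}=1+\mu_i(e^z-1)-\tfrac12z^2\,\E X_i(1-X_i)\,\bigl(1+O(|z|)\bigr).
\]
Take logarithms and expand $\log(1+\mu_i(e^z-1))$ to second order about
$\mu_i=p$. The linear terms sum to zero, and the remainders are
$-\frac12z^2(\mu_i-p)^2(1+O(|z|))$.

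(iii) By Proposition~\ref{prop:span}, $\Pr\{S\ge t\}>\Pr\{B\ge t\}$. Put
$a:=\lambda\sqrt N$; we may assume that $a\to\infty$ or that $a$ is bounded.

In the first case, summing \eqref{eq:tilt} over $t\le j\le t+1/\lambda$ gives
$\Pr\{B\ge t\}\ge cA_0/a$. By (ii) and Markov's inequality,
$\Pr\{S\ge t\}\le A_0e^{-\lambda^2\Delta/3}$. So $\lambda^2\Delta=O(\log a)$,
which gives both claims.

In the second case $\Pr\{B\ge t\}$ stays away from $0$. By Chebyshev's inequality
$d/s$ is then bounded, where $s^2:=\Var S\le Npq$. The Berry--Esseen theorem,
applied to $S$ and to $B$, gives
\[
\int_{d/\sqrt{Npq}}^{d/s}e^{-x^2/2}\,dx\le C/s .
\]
Hence $d\,(1-s/\sqrt{Npq})$ is bounded. Thus $\Delta=o(N)$, and the second claim
follows because $a$ is bounded.
\end{proof}

% ---------------------------------------------------------------------
\subsection{Beurling's majorant, and the approximate lattice}
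\label{ssec:beurling}

Beurling's function is
\[
\mathcal B(x)=\frac{\sin^2\pi x}{\pi^2}
\Bigl[\sum_{n\ge0}\frac1{(x-n)^2}-\sum_{n\ge1}\frac1{(x+n)^2}+\frac2x\Bigr].
\]
It is entire of exponential type $2\pi$; see Vaaler~\cite{vaaler}. The difference
$\cE:=\frac12(1+\mathcal B)-\one_{[0,\infty)}$ is nonnegative and integrable, and
it vanishes on $\mathbb Z$. Its transform
$\widehat\cE(u)=\int\cE(x)e^{-iux}dx$ satisfies
\[
\widehat\cE(0)=\tfrac12,\qquad \widehat\cE(u)=-1/(iu)\quad(|u|\ge2\pi).
\]
Since $\sum_{n\in\mathbb Z}(x-n)^{-2}=\pi^2/\sin^2\pi x$, the quotient
$\pi^2\cE(x)/\sin^2\pi x$ equals
\[
\sum_{n\ge0}\frac1{(x+n)(x+n+1)^2}\quad(x>0),\qquad
\sum_{n\ge0}\frac1{(n-x)^2(n-x+1)}\quad(x<0).
\]
Therefore
\begin{equation}\label{eq:Elower}
\cE(x)\ge c\,\frac{\sin^2\pi x}{1+x^2}.
\end{equation}

\begin{lemma}\label{lem:beurling}
Under \eqref{eq:bad}, $\lambda\Delta\to0$ and
$\E\bigl[e^{\lambda(S-t)}\cE(S-t)\bigr]=o(\beta)$.
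\end{lemma}

The mechanism is that of Esseen's lattice term~\cite{esseen}. A tail exceeds its
smooth part by at most about half an atom, and it comes close to this only if the
sum is nearly on a lattice through the threshold.

\begin{proof}
\emph{Step 1: the smooth part.} Fix a small $u_0>0$ and write $z=\lambda+iu$. For
$0\le s\le1$ put
\[
G_s(z):=e^{-zt-sz^2\omega(z)}\E e^{zB},\qquad A_s:=G_s(\lambda),\qquad
J_s:=\frac1{2\pi}\int_{-u_0}^{u_0}\frac{G_s(z)}z\,du .
\]
The $J_s$ are real, and $A_s=A_0e^{-s\lambda^2\omega(\lambda)}\le A_0$. By
Lemma~\ref{lem:defect},
\begin{equation}\label{eq:G}
G_s(z)=A_s\exp\bigl\{iy_su-\tfrac12\sigma_s^2u^2+O(N|u|^3)\bigr\}
\qquad(|u|\le u_0),
\end{equation}
where $y_s=O(\lambda\Delta)=o(\sigma)$ and $\sigma_s\sim\sigma$, uniformly in
$s$. For small $u_0$ the modulus is at most $A_se^{-cNu^2}$. Thus
\begin{gather*}
\int G_s\,du\sim\frac{\sqrt{2\pi}\,A_s}\sigma,\qquad
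\int uG_s\,du=O\Bigl(\frac{A_s(1+\lambda\Delta)}{\sigma^3}\Bigr),\\
\int|z^2G_s|\,du=O\Bigl(\frac{A_s(\lambda^2+N^{-1})}\sigma\Bigr).
\end{gather*}
The last two are $o(\lambda A_s/\sigma)$. Now
$-\partial_sJ_s=\frac1{2\pi}\int z\omega(z)G_s\,du$, and
$z\omega(z)=\frac12\Delta(\lambda+iu)+O(\Delta|z|^2)$. Consequently
\begin{equation}\label{eq:J}
J_0-J_1=\bigl(\tfrac12+o(1)\bigr)\beta\lambda\Delta
\int_0^1e^{-s\lambda^2\omega(\lambda)}ds
\ \asymp\ \frac{\beta\lambda\Delta}{1+\lambda^2\Delta}.
\end{equation}

\emph{Step 2: the half atom.} Let $\phi(u):=\E e^{z(S-t)}/A_1$, the
characteristic function of $S-t$ after tilting by $e^{\lambda S}$. With
$\tilde p_i,\tilde q_i$ the tilted probabilities,
\begin{equation}\label{eq:kappa}
|\phi(u)|\le e^{-\kappa(u)},\qquad
\kappa(u):=\sum_i\tilde p_i\tilde q_i\,(1-\cos uw_i).
\end{equation}
By Lemma~\ref{lem:defect}, at least $N/2$ indices have $w_i\ge\frac12$ and
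$\tilde p_i\tilde q_i\ge c$. By the inequality of the arithmetic and geometric
means, $|\phi(u)|$ is at most the average of $e^{-cN(1-\cos uw_i)}$ over these
indices. It follows that $\phi$ is exponentially small on
$u_0\le|u|\le2\pi-\delta$ for each fixed $\delta>0$, and that the integral of
$|\phi|$ over any interval of length one is $O(1/\sigma)$.

The function $g(x):=e^{-\lambda x}\one_{[0,\infty)}(x)+\cE(x)$ is continuous and
integrable, and
\[
\hat g(u)=\frac1{\lambda+iu}+\widehat\cE(u)
=O\Bigl(\frac\lambda{u^2}\Bigr)+\Bigl(\frac1{iu}+\widehat\cE(u)\Bigr).
\]
The last bracket is a fixed function, continuous away from $0$, that vanishes for
$|u|\ge2\pi$. So $\int_{|u|\ge u_0}|\hat g\phi|=o(1/\sigma)$. Fourier inversion
and \eqref{eq:G} now give
\begin{equation}\label{eq:half}
\Pr\{S\ge t\}+\E\bigl[e^{\lambda(S-t)}\cE(S-t)\bigr]
=J_1+\bigl(\tfrac12+o(1)\bigr)\frac{A_1}{A_0}\,\beta .
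\end{equation}

\emph{Step 3: comparison.} Only the conclusions of Lemma~\ref{lem:defect} were
used in \eqref{eq:J} and \eqref{eq:half}. These formulas therefore apply also to
the sum $\theta+\Bin(N-1,\pi_2)$. For that sum $\Delta=O(1)$, and the term with
$\cE$ vanishes. Hence $\Psi(t)\ge J_0+(\frac12+o(1))\beta$. Returning to $S$ and
using \eqref{eq:bad}, we obtain
\[
(J_0-J_1)+\E\bigl[e^{\lambda(S-t)}\cE(S-t)\bigr]\le o(\beta).
\]
Both terms are nonnegative, and \eqref{eq:J} gives $\lambda\Delta\to0$.
\end{proof}

Fix $\eta\in(0,\frac14)$; it will be chosen at the end, depending only on
$\varepsilon$. Let $I:=\{i:w_i\ge1-\eta\}$ and $n:=|I|$, and put
\[
h:=\frac{\sum_Ip_iq_iw_i}{\sum_Ip_iq_i},\qquad
\zeta_i:=\begin{cases}w_i-h,&i\in I,\\ w_i,&i\notin I,\end{cases}\qquad
v:=\sum_{i=1}^Np_iq_i\zeta_i^2 .
\]
By Lemma~\ref{lem:defect}, $N-n=O_\eta(\Delta)$ and $1-h=O(\Delta/N)$. The number
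$v$ measures how far $S$ is from lying on a lattice of span $h$.

\begin{lemma}\label{lem:v}
Under \eqref{eq:bad}, $v\to0$.
\end{lemma}

\begin{proof}
Let $f(x):=\int_{-1}^1(1-|u|)e^{iux}du=4x^{-2}\sin^2(x/2)$. The tilted
expectation of $f(S-t)$ is $(1+o(1))\sqrt{2\pi}/\sigma$. By \eqref{eq:Elower},
$f(x)(1-\cos2\pi x)\le C\cE(x)$. By Lemma~\ref{lem:beurling}, and since now
$A_1\sim A_0$, the tilted expectation of $f(S-t)\cos2\pi(S-t)$ has the same
asymptotic value. Hence, by \eqref{eq:kappa},
\begin{equation}\label{eq:resonance}
\int_{2\pi-1}^{2\pi+1}e^{-\kappa(u)}du\ge(1+o(1))\frac{\sqrt{2\pi}}\sigma .
\end{equation}
On this interval Lemma~\ref{lem:defect} gives, uniformly,
$\kappa(u)=\sigma^2(1-\cos u+o(1))$ and $\kappa''(u)=\sigma^2(\cos u+o(1))$. So
$\kappa$ has its minimum at a point $u^*\to2\pi$, and the integral is
$(1+o(1))e^{-\kappa(u^*)}\sqrt{2\pi}/\sigma$. By \eqref{eq:resonance},
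$\kappa(u^*)\to0$.

Put $h^*:=2\pi/u^*$. Then $1-\cos u^*w_i$ is at least $c(w_i-h^*)^2$ for
$i\in I$, and at least $c_\eta w_i^2$ for $i\notin I$. Finally
$\tilde p_i\tilde q_i\asymp p_iq_i$, and $h$ minimises
$x\mapsto\sum_Ip_iq_i(w_i-x)^2$.
\end{proof}

% ---------------------------------------------------------------------
\subsection{The exact lattice}
\label{ssec:exact}

So far the errors have been $o(\beta)$. To reach an exact inequality we need
errors that vanish together with the misalignment. Put
\[
L:=\sum_I\xi_i,\qquad \bar p:=\frac{\E L}n,\qquad
Z:=\sum_{i=1}^N\zeta_i(\xi_i-p_i).
\]
Let $k$ be an integer nearest to $\E L+d/h$, and put $y:=k-\E L-d/h$ and
$Y:=y+Z/h$. Then $|y|\le\frac12$, and
\begin{equation}\label{eq:split}
S-t=h\,(L-k+Y).
\end{equation}
We also need
\[
V:=\sum_I(p_i-\bar p)^2,\qquad W:=\sum_I\zeta_i^2,\qquad
\Theta:=\lambda\sqrt{VW}.
\]
Here $\bar p-p\to0$. Both $V$ and $W$ are $O(\Delta)$, so $\Theta\to0$.

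Since $\sum_I\zeta_ip_iq_i=0$, in a sum $\sum_I\zeta_if(p_i)$ we may subtract
from $f(x)$ the multiple of $x(1-x)$ that agrees with it at $\bar p$. The
Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:Lip}
\sum_I\zeta_if(p_i)=O\bigl(\sqrt{VW}\bigr)
\qquad\text{if $f$ and $f'$ are $O(1)$ on $[0,1]$.}
\end{equation}

\begin{lemma}\label{lem:local}
Let $L'$ be obtained from $L$ by replacing each $p_i$ by
$\bar p+s(p_i-\bar p)$, where $0\le s\le1$, and deleting at most two terms.
Uniformly in $L'$ and in $|j-k|\le2$,
\[
e^{-\lambda j}\E e^{\lambda L'}\sim A_0,\qquad \Pr\{L'=j\}\sim\beta,\qquad
\frac{\Pr\{L'=j+1\}}{\Pr\{L'=j\}}=1-(1+o(1))\lambda .
\]
\end{lemma}

\begin{proof}
We have $\sum_i(\mu_i-p)=0$ and $|p_i-\mu_i|\le1-w_i$. By
Lemma~\ref{lem:defect}(i), the deviations from $p$ of the probabilities in $L'$
have sum and sum of squares $O_\eta(\Delta+1)$. The number of missing terms is of
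the same order. By Taylor's formula, $\log\E e^{\lambda(L'-\E L')}$ differs from
$\log\E e^{\lambda(B-Np)}$ by $O_\eta(\lambda^2(\Delta+1))=o(1)$. In the same
way, after tilting by $e^{\lambda L'}$ the mean of $L'$ is $\E L'+d+o(1)$ and its
variance is $(1+o(1))\sigma^2$.

Also $j=\E L'+d+O(1)$, because $d/h-d=O(\lambda\Delta)$. This proves the first
relation. The second follows from the local limit theorem for the tilted
Bernoulli sum.

Write the ratio in the third relation as $e^{-\lambda'}$. After tilting by
$e^{\lambda'L'}$ both $j$ and $j+1$ are modes, so by (F3) the mean is $j+O(1)$.
The tilted mean increases with the tilt, with derivative $\asymp N$ on $[-1,1]$,
and it is also $j+O(1)$ at $\lambda$. Hence
$\lambda'=\lambda+O(1/N)\sim\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Write $a(\cdot)$ for the mass function of $L$, and $a_{ij}(\cdot)$ for that of
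$L-\xi_i-\xi_j$. A subscript $k$ denotes conditioning on $L=k$. Sums over $i<j$
run over $I$. The constants in the terms $O(\Theta)$ below do not depend on
$\eta$.

\emph{Step 1: the lattice part.} Move the probabilities along the segment of
Lemma~\ref{lem:local}. The partial derivative of $\Pr\{L\ge k\}$ in the $i$-th
probability is $\Pr\{L-\xi_i=k-1\}$. Taking differences in pairs, we find that
the derivative in $s$ is
\[
-\frac sn\sum_{i<j}(p_i-p_j)^2\bigl[a_{ij}(k-2)-a_{ij}(k-1)\bigr]
=-(1+o(1))\,s\,\beta\lambda V,
\]
the masses being taken at the parameter $s$. Hence
\[
\Pr\{L\ge k\}=T(k;n,\bar p)-\bigl(\tfrac12+o(1)\bigr)\beta\lambda V .
\]
Let $w$ be the smaller of $\sum_Iw_ip_i/\sum_Ip_i$ and $\sum_Iw_iq_i/\sum_Iq_i$.
Then $w\le1$, $wn\bar p\le Np$ and $wn(1-\bar p)\le Nq$. By \eqref{eq:Lip},
$w=h+O(\sqrt{VW}/N)$. Proposition~\ref{prop:span} gives
$T(k;n,\bar p)\le\Psi(t')$, where
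\[
t':=Np+w(k-\E L)=t+hy+O(\Theta).
\]
By \eqref{eq:slope},
\begin{equation}\label{eq:lattice-part}
\Pr\{L\ge k\}\le\Psi(t)
+\beta\bigl[-y+o(|y|)-\tfrac13\lambda V+O(\Theta)\bigr].
\end{equation}

\emph{Step 2: two moments on the critical level.} For $i\in I$ put
$\psi_i:=\Pr_k\{\xi_i=1\}-p_i$. By Lemma~\ref{lem:local},
\[
\psi_i-\psi_j=(p_i-p_j)\Bigl(\frac{a_{ij}(k-1)}{a(k)}-1\Bigr)
=O(\lambda|p_i-p_j|).
\]
Also $\sum_I\psi_i=k-\E L=O(d)$. By \eqref{eq:Lip} and the Cauchy--Schwarz
inequality,
\[
\sum_I\zeta_i\psi_i=\frac1n\sum_{i<j}(\zeta_i-\zeta_j)(\psi_i-\psi_j)
+\frac1n\sum_I\zeta_i\sum_I\psi_i=O(\Theta).
\]
Next, Newton's inequality and Lemma~\ref{lem:local} give
\[
-\Cov_k(\xi_i,\xi_j)
=p_iq_ip_jq_j\,\frac{a_{ij}(k-1)^2-a_{ij}(k)a_{ij}(k-2)}{a(k)^2}
\ge\frac cN\,p_iq_ip_jq_j .
\]
Since $L$ is constant under the conditioning,
\[
\Var_k\sum_I\zeta_i\xi_i=-\sum_{i<j}\Cov_k(\xi_i,\xi_j)(\zeta_i-\zeta_j)^2
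\ge c\sum_Ip_iq_i\zeta_i^2 .
\]
The variables outside $I$ are independent of those in $I$. Altogether,
\begin{equation}\label{eq:moments}
\E_kY=y+O(\Theta),\qquad \Var_kY\ge cv .
\end{equation}

\emph{Step 3: large values of $Y$.} Tilt the law by $e^{\lambda L}$, and let
$z_0$ be the tilted mean of $Z$. By \eqref{eq:Lip}, $z_0=O(\Theta)$. We claim
that for all integers $j$ and all $x>0$,
\begin{equation}\label{eq:tails}
\Pr\{L=j,\ |Z-z_0|\ge x\}\le C\beta\,e^{\lambda(k-j)}\,v^{x/(1-\eta)} .
\end{equation}
This is trivial if $v=0$. Otherwise let $s:=\pm\log(1/v)/(1-\eta)$. As
$|\zeta_i|\le1-\eta$, the tilted expectation of $e^{s(Z-z_0)}$ is at most
$\exp(Cve^{|s|(1-\eta)})=O(1)$. Now tilt further by $e^{sZ}$. Since $vs^2\to0$,
every index with $p_iq_i\ge c$ has $|s\zeta_i|\le1$. So $L$ still has variance
$\asymp N$, and its masses are $O(1/\sigma)$. Thus
\[
\E\bigl[e^{s(Z-z_0)};L=j\bigr]\le\frac C\sigma\,e^{-\lambda j}\E e^{\lambda L}
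\le C\beta e^{\lambda(k-j)},
\]
and Markov's inequality gives \eqref{eq:tails}.

In particular $Y-y\to0$ in $\Pr_k$-probability. The event $\{L=k\}$ has
probability $(1+o(1))\beta$, and on it $S-t=hY$. So Lemma~\ref{lem:beurling} and
\eqref{eq:Elower} force $y\to0$. Hence $|Y|\ge1-\eta/3$ implies
$|Z-z_0|\ge(1-o(1))|Y|$, and there the exponent of $v$ in \eqref{eq:tails}
exceeds $1$ by a fixed amount. It follows that
\begin{equation}\label{eq:negligible}
\sum_{i\ge1}\Pr\{L=k-i,\ Y\ge i\}=o(\beta v),\qquad
\E_k\bigl[Y^2;\,|Y|>1-\tfrac\eta3\bigr]=o(v).
\end{equation}

\emph{Step 4: misalignment loses.} By \eqref{eq:split} and
\eqref{eq:negligible},
\[
\Pr\{S\ge t\}\le\Pr\{L\ge k\}-a(k)\Pr\nolimits_k\{Y<0\}+o(\beta v).
\]
For $|Y|\le1-\eta/3$ we have $Y+\one_{\{Y<0\}}\ge\frac\eta3|Y|$ and
$|Y|\ge Y^2$. With \eqref{eq:moments} and \eqref{eq:negligible} this gives
\[
-\Pr\nolimits_k\{Y<0\}\le\E_kY-\tfrac\eta3\E_k|Y|+o(v)
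\le y-c_\eta(|y|+v)+O(\Theta).
\]
When this is combined with \eqref{eq:lattice-part}, the terms linear in $y$
cancel up to $o(\beta|y|)$. After decreasing $c_\eta$ we are left with
\begin{equation}\label{eq:final}
\Pr\{S\ge t\}-\Psi(t)
\le\beta\bigl[-c_\eta(|y|+v)-\tfrac13\lambda V+C\lambda\sqrt{VW}\,\bigr].
\end{equation}
The indices with $\varepsilon/2\le p_i\le1-\varepsilon/2$ contribute at most $Cv$
to $W$. There are at most $CV$ other indices in $I$, and each contributes at most
$\eta^2$. So $W\le Cv+C\eta^2V$. Choose $\eta$ so small that the last term in the
bracket of \eqref{eq:final} is at most $\lambda(\frac14V+Cv)$. Since
$\lambda\to0$, the bracket is eventually at most $0$. This contradicts
\eqref{eq:bad}.
\end{proof}

% ---------------------------------------------------------------------
\subsection{The lattice factor}

\begin{corollary}[The worst-case Bahadur--Rao constant]\label{cor:factor}
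Fix $p\in[\varepsilon,1-\varepsilon]$ and $r<1$ with $0<r-p\le c_0$. Put
$\rho:=p\bar r/(qr)$ and $\theta_N:=\{Nr\}$. Then, as $N\to\infty$,
\[
H(N,p,Nr)=\frac{e^{-ND(r\Vert p)}}{(1-\rho)\sqrt{2\pi Nr\bar r}}\,
\Lambda(\theta_N)\,\bigl(1+o(1)\bigr),
\]
where
\[
\Lambda(\theta):=\rho^{-\theta}\max\Bigl\{e^{-\theta(1/\rho-1)},\
\frac{\bar r}q\,e^{(p-\theta)(r-p)/(pq)},\
\rho\,e^{(1-\theta)(1-\rho)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
In each tail of \eqref{eq:Psi} the ratios of successive masses decrease, and each
fixed one tends to $\rho$. So the tail is asymptotic to its first mass divided by
$1-\rho$. By \eqref{eq:tilt},
$b(m;N,p)\sim e^{-ND(r\Vert p)}\rho^{-\theta}/\sqrt{2\pi Nr\bar r}$. Replacing
$N$ by $N-1$, $m$ by $m+1$, or $p$ by $p+x/N$ multiplies this mass asymptotically
by $\bar r/q$, by $\rho$, or by $e^{x(r-p)/(pq)}$, respectively. For
$\pi_1,\pi_2,\pi_3$ the values of $x$ are, up to $o(1)$, $-\theta q/\bar r$,
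$p-\theta$ and $(1-\theta)p/r$.
\end{proof}

\begin{remark}[The three phases]\label{rem:phases}
For the binomial itself the factor corresponding to $\Lambda$ is
$\rho^{1-\theta}$ when $\theta>0$, and it jumps at the integers. The worst-case
factor is continuous and periodic. With $\lambda=\log(1/\rho)$, Taylor's formula
gives
\[
\log\Lambda(\theta)=-\frac{\lambda^2}2
\min\bigl\{\theta,\ \theta(1-\theta)+(\theta-p)^2,\ 1-\theta\bigr\}
+O(\lambda^3).
\]
The three entries are the limiting values of $\Delta$ for the three sums. Thus
all three occur. In the limit $r\downarrow p$, the failures are raised for
$\theta<p/2$, one summand is frozen for $p/2<\theta<(1+p)/2$, and the successes
are lowered for $\theta>(1+p)/2$.
\end{remark}

% =====================================================================
\section{The free mean: one binomial at every deviation}
\label{sec:free}

When the mean is free it can absorb the defect, and no restriction on the
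deviation is needed.

\begin{theorem}[The optimal form of $e^{-2d^2/N}$]\label{thm:free}
Let $X_1,\dots,X_N$ be independent, each with values in an interval of length
one. For every real $0<d<N$,
\[
\Pr\{S-\E S\ge d\}\le\max_{d<k\le N}T\Bigl(k;N,\frac{k-d}N\Bigr),
\]
the maximum being over integers $k$. Equality holds for a binomial law with $N$
trials.
\end{theorem}

The proof is independent of \S\ref{sec:three} and uses no asymptotics. The idea
of passing from a product of two-point laws to laws on chains, by inserting one
variable at a time, is due to Vlassis and Thomas~\cite{vt}, who work with a
common mean. Here the means are unequal and become the roots of a polynomial. We
must also deal with the case where the mean of one variable exceeds the width of
another.

% ---------------------------------------------------------------------
\subsection{A residue inequality}

For a rational function $R(u)$ put $\langle R\rangle:=-\Res_{u=0}R$. Call $R$
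\emph{separated} if, in lowest terms,
\[
R=\frac{\prod_i(u-\nu_i)}{u^a\prod_{j=1}^{a'}(u-z_j)},\qquad a,a'\ge1,
\]
where all $\nu_i$ and $z_j$ are positive and $\nu_i<z_j$ for all $i,j$. The
degree of $R$ is the degree of the numerator minus that of the denominator.

\begin{lemma}\label{lem:AF}
Let $R$ be separated.

\emph{(i)} If $R$ has degree $-2$, then $\langle R\rangle>0$.

\emph{(ii)} If $R$ has degree $-4$ and
$M(x,y):=\langle(u-x)(u-y)R\rangle$, then
\[
M(x,y)M(x',y')\le M(x,y')M(x',y)\qquad(x\ge x',\ y\ge y').
\]
Equivalently,
$\langle(u-x)R\rangle^2\ge\langle R\rangle\langle(u-x)^2R\rangle$ for all real
$x$.
\end{lemma}

\begin{proof}
(i) Let the numerator have degree $n$; the case $n=0$ is immediate. Let $\Omega$
be the denominator, and $z\in\mathbb R^{n+2}$ the list of its roots. For
$0<x<\min z_j$ let $C_x$ be the section of the standard simplex in
$\mathbb R^{n+2}$ by the hyperplane $z\cdot s=x$. It has dimension $n$.

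By the Curry--Schoenberg formula~\cite{cs}, the volume of $C_x$ is a positive
constant times the divided difference of $u\mapsto(u-x)_+^n$ at the points of
$z$. That divided difference is the sum of the residues of $(u-x)^n/\Omega$ at
its positive poles, which is $\langle(u-x)^n/\Omega\rangle$.

No vertex of the simplex lies between two of these sections, so the part of the
simplex between them is their convex hull. Hence $C_x$ is an affine function of
$x$ in the sense of Minkowski addition. The mixed volume of
$C_{x_1},\dots,C_{x_n}$ and the number $\langle\prod(u-x_i)/\Omega\rangle$ are
therefore both symmetric and affine in each $x_i$. They are proportional on the
diagonal, and so everywhere (the uniqueness of polar forms~\cite{ramshaw}). A
mixed volume of full-dimensional bodies is positive.

(ii) Apply this representation to $(u-x)(u-y)R$ with small $x,y>0$, $x\ne y$. The
Alexandrov--Fenchel inequality \cite[Theorem~7.3.1]{schneider} states that
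$M(x,y)^2\ge M(x,x)M(y,y)$. With $g_i:=\langle u^iR\rangle$ we have, for all real
arguments,
\[
M(x,y)M(x',y')-M(x,y')M(x',y)=(x-x')(y-y')(g_0g_2-g_1^2).
\]
So $g_1^2\ge g_0g_2$, which gives both forms of the assertion.
\end{proof}

% ---------------------------------------------------------------------
\subsection{From a product to a path}

Consider the cube $\prod_{i=1}^N\{0,w_i\}$, where $w_1\ge\dots\ge w_N>0$. A
\emph{path} $\gamma$ is an ordered list of $n\ge0$ distinct coordinates. We write
$h_1,\dots,h_n$ for their widths, in the order of the list. In \emph{state} $j$,
$0\le j\le n$, the first $j$ of them equal their widths and the others are $0$.
The product $\prod(u-x_i)$ over the path then equals
\[
\omega_j(u):=u^{n-j}\prod_{i\le j}(u-h_i).
\]
These polynomials have distinct orders of vanishing at $0$. So a monic $P$ of
degree $n$ has a unique expansion $P=\sum m_j\omega_j$. Let $\gamma(P)$ be the
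signed measure with mass $m_j$ at state $j$. Comparing the two leading
coefficients shows that its total mass is $1$, and that the integral of
$\sum x_i$ is the sum of the roots of $P$.

Put $\Omega_j:=u\,\omega_j$. The residue of $\omega_i/\Omega_j$ at $0$ is $1$ for
$i\ge j$ and $0$ for $i<j$. Hence
\begin{equation}\label{eq:pathtail}
\sum_{i\ge j}m_i=\Res_{u=0}\frac P{\Omega_j}.
\end{equation}
If all $h_i=1$ and the roots of $P$ lie in $[0,1]$, then the $m_j$ are the masses
of the Bernoulli sum whose probabilities are those roots.

Let $P$ have roots $\nu_1\ge\dots\ge\nu_n\ge0$, with $\nu_i:=0$ for $i>n$, and
put $\Pi_x:=\prod_{i:\,h_i<x}(u-h_i)$. Call $P$ \emph{admissible} if
$\Pi_{\nu_1}$ divides $P$.

\begin{proposition}[Reduction to a path]\label{prop:path}
Let $X_i\in\{0,w_i\}$ be independent, and let $g$ be any real function on the
cube. One can freeze some coordinates, each at $0$ or at its width, arrange the
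others in a path $\gamma$, and choose an admissible $P$, so that
\[
\int\sum_{i=1}^Nx_i\,d\gamma(P)=\E S,\qquad \int g\,d\gamma(P)\ge\E g(X).
\]
\end{proposition}

\begin{proof}
Call $P$ \emph{weakly admissible} if it is admissible, or if $\nu_1\le h_1$ and
$\Pi_{\nu_2}$ divides $P$. These conditions are closed in the roots.

A \emph{hybrid} of rank $\ell$ is a signed product measure of the following kind.
Each of the coordinates $1,\dots,\ell$ is either frozen or lies on a path, and
the path carries $\gamma(P)$ with $P$ weakly admissible. The other coordinates
are independent, with arbitrary laws on $\{0,w_i\}$. The integral of $\sum x_i$
is $\E S$.

The law of $X$ is a hybrid of rank $0$, and the hybrids form finitely many
compact families. Among those maximising the integral of $g$, choose one with the
largest $\ell$, then the smallest $n$, then the smallest $\sum\nu_i^2$. We show
that $P$ is admissible and that $\ell=N$.

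\emph{Step 1: $P$ is admissible.} Let $n\ge1$. If $0$ is a root, then $\gamma(P)$
is the measure given by $P/u$ on the path with its last coordinate frozen at $0$.
If $h_1$ is a root, it is the measure given by $P/(u-h_1)$ on the path with its
first coordinate frozen at $h_1$. The quotient is weakly admissible in the first
case and admissible in the second. Both cases contradict the choice of $n$. Hence
\begin{equation}\label{eq:interior}
0<\nu_n\le\nu_1<h_1,\qquad \Pi_{\nu_2}\text{ divides }P .
\end{equation}
Suppose that some value $x<\nu_1$ occurs more often among the roots than among
the $h_i$. Replace one copy of $x$ and one of $\nu_1$ by $x+\delta$ and
$\nu_1-\delta$. For small $\delta$ of either sign, \eqref{eq:interior} persists.
The integral of $g$ is an affine function of $(x+\delta)(\nu_1-\delta)$, which is
strictly monotone in $\delta$. By maximality the integral is constant. Then
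$\sum\nu_i^2$ can be lowered, a contradiction.

So there is no such $x$. If $\nu_1=\nu_2$, then $P$ is admissible by
\eqref{eq:interior}. Otherwise $P/(u-\nu_1)$ divides $\prod(u-h_i)$. Since $h_1$
is not a root, it equals $\prod_{i\ge2}(u-h_i)$, and again $P$ is admissible.

\emph{Step 2: the ladder.} Suppose $\ell<N$. Let coordinate $\ell+1$ have width
$w$ and mean $\mu$, and put $\bar\mu:=w-\mu$. Note that $w\le h_i$ for all $i$.
We have $0<\mu<w$ and $n\ge1$. Otherwise this coordinate could be frozen, or made
into a path of length one, and the rank would increase.

The path and the new coordinate form a ladder, with states $(j,0)$ and $(j,w)$.
Let $\chi$ be a signed measure of mass $1$ on it. Put
$\widetilde P:=\int\prod(u-x_i)\,d\chi$, and let $\gamma(P^*)$ be the marginal of
$\chi$ on the old path. Since
\[
\widetilde P=uP^*-w\sum_j\chi(j,w)\,\omega_j ,
\]
the pair $(\widetilde P,P^*)$ determines $\chi$.

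For $0\le J\le n$ let $\gamma_J$ be the path with the new coordinate inserted
after the $J$-th place. By \eqref{eq:pathtail}, the mass that
$\gamma_J(\widetilde P)$ gives to the states with first entry at least $j$ is
\[
\Res_{u=0}\frac{\widetilde P}{u\,\Omega_j}\quad(J\ge j),\qquad
\Res_{u=0}\frac{\widetilde P}{(u-w)\Omega_j}\quad(J<j).
\]
Put $\tau_0:=1$, $\tau_{n+1}:=0$ and, provided the denominators are not zero,
\begin{equation}\label{eq:tau}
\tau_j:=\Bigl\langle\frac{\widetilde P-(u-w)P^*}{(u-w)\Omega_j}\Bigr\rangle
\Big/\Bigl\langle\frac{w\widetilde P}{u(u-w)\Omega_j}\Bigr\rangle
\qquad(1\le j\le n).
\end{equation}
Averaging the two masses above with weights $\tau_j$ and $1-\tau_j$ gives
$\Res_{u=0}P^*/\Omega_j$. Therefore
\begin{equation}\label{eq:mixture}
\chi=\sum_{J=0}^n(\tau_J-\tau_{J+1})\,\gamma_J(\widetilde P),
\end{equation}
since the two sides have the same $\widetilde P$ and the same $P^*$.

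We shall choose $\chi$ so that substituting it in the hybrid does not lower the
integral of $g$ or change the mean, so that $\widetilde P$ is admissible, and so
that $1\ge\tau_1\ge\dots\ge\tau_n>0$. By \eqref{eq:mixture}, some hybrid of rank
$\ell+1$ is then also a maximiser. This contradiction will finish the proof.

\emph{Step 3: the choice of $\chi$.} Write $\nu:=\nu_1$. In both of the cases
below, \eqref{eq:tau} takes the form
\begin{equation}\label{eq:tau2}
\tau_j=\alpha\,\frac{\langle uR/\Omega_j\rangle}{\langle(u-y)R/\Omega_j\rangle},
\qquad \alpha>0,\quad y>0 .
\end{equation}

If $\nu\le w$, let $\chi$ be the given product measure. Then $P^*=P$, and
$\widetilde P=(u-\mu)P$ is admissible because no width is smaller than a root.
Formula \eqref{eq:tau2} holds with
\[
R=\frac P{u(u-w)},\qquad y=\mu,\qquad \alpha=\frac{\bar\mu}w .
\]

If $\nu>w$, put $Q:=P/(u-\nu)$, so that $\Pi_\nu$ divides $Q$. Let $\chi_\delta$
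be the product of $\gamma((u-\nu-\delta)Q)$ with the law of mean $\mu-\delta$ on
$\{0,w\}$. For small $\delta\ge0$ this still gives a hybrid, by
\eqref{eq:interior}. So the derivative of the integral of $g$ at $\delta=0$ is at
most $0$. We may therefore take
\[
\chi:=\chi_0-s\,\frac{d\chi_\delta}{d\delta}\Big|_{\delta=0},\qquad
s:=\frac{\bar\mu(\nu-w)}{\nu-\mu}>0 .
\]
Then $P^*=(u-\nu+s)Q$, and
\[
\widetilde P=\bigl[(u-\nu)(u-\mu)+s(\nu-\mu)\bigr]Q
=(u-w)(u-\nu+\bar\mu)\,Q .
\]
This polynomial is admissible: its roots lie in $(0,\nu]$, and it is divisible by
$(u-w)\Pi_\nu$. Formula \eqref{eq:tau2} holds with
\[
R=\frac Qu,\qquad y=\nu-\bar\mu,\qquad
\alpha=\frac{\bar\mu^2}{w(\nu-\mu)} .
\]

\emph{Step 4: the weights.} In both cases the functions $uR/\Omega_j$ and
$(u-y)R/\Omega_j$ are separated, of degree $-2$. Indeed every positive pole lying
below a zero cancels, while the poles at $0$ and $h_1$ survive. So
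\eqref{eq:tau} is well defined and $\tau_j>0$, by Lemma~\ref{lem:AF}(i).

For $j<n$ the function $R/((u-h_{j+1})\Omega_j)=R/(u\Omega_{j+1})$ is likewise
separated, of degree $-4$. In the notation of Lemma~\ref{lem:AF}(ii),
\[
\tau_{j+1}=\alpha\,\frac{M(0,0)}{M(0,y)}
\le\alpha\,\frac{M(h_{j+1},0)}{M(h_{j+1},y)}=\tau_j .
\]
It remains to check that $\tau_1\le1$. In the first case this follows from
$w(u-\mu)=\bar\mu u+\mu(u-w)$ and $\langle P/(u\Omega_1)\rangle>0$. In the second
case $h_1>\nu$ is the only positive pole, and both brackets in \eqref{eq:tau2}
are residues there. Hence
\[
\tau_1=\frac{\alpha h_1}{h_1-y}\le\frac{\alpha\nu}{\nu-y}
=\frac{(w-\mu)\,\nu}{w\,(\nu-\mu)}\le1 . \qedhere
\]
\end{proof}

% ---------------------------------------------------------------------
\subsection{From a path to a binomial}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $K$ be the maximum of $\Pr\{L\ge k\}$ over integers $k\le N$ and Bernoulli
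sums $L$ with at most $N$ terms and $k-\E L\ge d$. We show that
$\Pr\{S-\E S\ge d\}\le K$, and then we evaluate $K$.

\emph{Step 1: one residue.} By (F1) and a translation we may assume that
$X_i\in\{0,w_i\}$ with $0<w_i\le1$; constant summands are discarded. Apply
Proposition~\ref{prop:path} to the indicator of $\{\sum x_i\ge\E S+d\}$. If no
state of the path lies in this set, the probability is $0$. Otherwise it is at
most the residue \eqref{eq:pathtail} for the first such state. After cancelling
common factors and using admissibility, this residue is either $0$ or of the form
\begin{equation}\label{eq:F}
F=\Res_{u=0}\frac{\prod_{i=1}^n(u-\nu_i)}{u^{n-k+1}\prod_{j=1}^k(u-h_j)},
\end{equation}
where
\[
1\le k\le n\le N,\qquad 0\le\nu_i\le h_j\le1,\qquad h_j>0,\qquad
\sum h_j-\sum\nu_i\ge d .
\]

\emph{Step 2: all widths equal to one.} We prove $F\le K$ for all such data, by
induction on $n+\#\{j:h_j<1\}$. If some $\nu_i$ equals $0$ or one of the $h_j$,
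then either $F=0$ or a factor cancels and $n$ decreases. If all $h_j=1$, then $F$
is the tail at $k$ of a Bernoulli sum with probabilities $\nu_i$, so $F\le K$.

In the remaining case $0<\nu_i<h_j$ for all $i,j$ and, say, $h_1<1$. Put
$a:=h_1-\nu_1$ and replace the pair $(h_1,\nu_1)$ by $(x,x-a)$. This does not
change $\sum h_j-\sum\nu_i$. The strict inequalities, together with $x<1$, hold
on an open interval of values of $x$, and the induction hypothesis applies at
both of its ends.

Let $R$ be the rational function in \eqref{eq:F} with the factors of this pair
removed. Then
\[
F=\Res_{u=0}R-a\,f(x),\qquad f(x):=\Bigl\langle\frac R{u-x}\Bigr\rangle .
\]
The function $f$ is continuous on the closed interval, and positive inside by
Lemma~\ref{lem:AF}(i). Part (ii), applied to $R/(u-x)^3$, reads
$2f'^2\ge ff''$. So $1/f$ is convex. Hence $f$ is least, and $F$ is greatest, at
an end of the interval. This completes the induction.

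\emph{Step 3: the value of $K$.} Clearly $K>0$. Raising the probabilities, we may
assume that $k-\E L=d$ at the maximum. By (F2), after removing the sure successes
and failures, $K=T(k;n,\pi)$ with $1\le k\le n\le N$, $0<\pi<1$ and $n\pi=k-d$.

Suppose $n<N$. Append a sure success and raise the threshold to $k+1$. Then
replace one pair of probabilities $(1,\pi)$ by $(1-\delta,\pi+\delta)$. The
derivative of the tail at $\delta=0$ is
\[
(1-\pi)\bigl[b(k-1;n-1,\pi)-b(k;n-1,\pi)\bigr],
\]
which is positive because $n\pi<k$. This contradicts the definition of $K$. Hence
$n=N$, and $K$ is the maximum in the theorem. The corresponding binomial law
attains it.
\end{proof}

% =====================================================================
\section{The range of the three-binomial formula}
\label{sec:limits}

Theorem~\ref{thm:free} has no exceptional range. Theorem~\ref{thm:three} covers
the normal and moderate deviations and an initial interval of the large ones.
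Some restriction is needed at each end.

\begin{remark}[Close to the mean]
Fix $p$ and $0<d<\frac12$, and let $N\to\infty$. One Bernoulli summand of mean
$1-d$, together with suitable constants, has $\E S=Np$ and
$\Pr\{S\ge Np+d\}=1-d$. All three tails in \eqref{eq:Psi} tend to $\frac12$. So
$C_0$ cannot be smaller than $\frac12$. Our proof argues along a sequence and
does not supply numerical values of $C_0$ and $c_0$.
\end{remark}

\begin{remark}[A fourth phase]
Let $t=N-1+\theta$ with $p<\theta<1$ and $Np\ge1$. Take $N-1$ summands on
$\{0,1\}$ and one on $\{0,\theta\}$, all of mean $p$. Then
$\Pr\{S\ge t\}=p^N/\theta$. The three tails in \eqref{eq:Psi} are $0$,
$\pi_2^{N-1}$ and $(Np/t)^N$. Each is smaller, by the inequality of the
arithmetic and geometric means. Far in the tail, therefore, sums with two
different widths can beat every sum with one. In Corollary~\ref{cor:factor} we
make no claim for $r-p>c_0$.
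\end{remark}

\begin{remark}[Identically distributed summands]
The first and third extremal sums have identically distributed summands. Wherever
one of them gives the maximum in Theorem~\ref{thm:three}, it also solves the
identically distributed problem considered in \cite{hs,meester,csoka}. In the
middle phase of Remark~\ref{rem:phases} the theorem gives only an upper bound for
that problem.
\end{remark}

% =====================================================================
\end{document}
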